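# A short proof of the redundancy bound for rectangular tilings of an image

Claude

*Autonomous unpublished manuscript*

**Index Terms:** *Image Compression, Sequential Probability Assignment, Universal Source Coding, Specialist Model, Rectangular Tiling, Progressive Transmission*

## Abstract

We revisit the problem of coding an $n\times n$ image almost as well as its best tiling by $k$ rectangles, each coded with one of $N$ probability models. Lee proved that redundancy $k\log_2(m/k)$, where $m=Nn^2(n+1)^2/4$, is attainable for all $k$ at once in $O(Nn^3)$ operations. We give a short, self-contained proof. It keeps one weight for each column interval and model, adds one to every weight before each row, and applies the inequality of arithmetic and geometric means. The same argument gives Lee's results for restricted widths and, with two extra recursions, for progressive transmission. It also shows that $O(Nn^2\log n)$ operations suffice for rectangles of *all* widths, at twice the redundancy bound. Like Lee, we use ideal code lengths, unit-cost real arithmetic and a fixed alphabet. Models that assign zero probabilities add an arbitrarily small constant to the bounds.

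## 1 Introduction

Suppose that the statistics of an image vary from place to place, and that $N$ probability models are available for its coefficients. An encoder would like to use the right model in each region without knowing the regions in advance. Lee [7] made this precise by comparing the encoder with the *$k$-rectangular tilings*, in which the image is cut into $k$ rectangles and each rectangle has its own model. Experiments on wavelet subbands are reported in [8].

The main theorem of [7] gives a sequential probability assignment with redundancy at most $k\log_2(m/k)$, where $m=O(Nn^4)$ counts the pairs of a rectangle and a model. The cost is $O(Nn^3)$ operations, or $O(DNn^2)$ if only $D$ widths are allowed. Progressive transmission in $L$ layers multiplies the cost by $L$ and leaves the bound unchanged. Lee abbreviates the bound to $O(k\log\frac{Nn}{k})$. This form follows when $k\le Nn^{1-\epsilon}$ for a fixed $\epsilon>0$, and Section 4 shows that some such restriction is necessary for any algorithm.

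Lee's proof, the only one we know of, has two parts. The redundancy comes from a relative entropy analysis of the specialist algorithm SBayes of Freund, Schapire, Singer and Warmuth [4]. Most of the work lies in simulating the $m$ specialists quickly. This is done one width at a time, with coupled recursions for the rectangles that enter and leave the scan, a sliding product with four cases, and a correction at the image boundary. Progressive transmission requires a further system of recursions.

In this paper, we obtain the same guarantees from two observations. First, the encoder need not represent the top or bottom of a rectangle. It can keep one weight per column interval and model, and add one to it before each row. The total weight is then known exactly, and this bounds the redundancy. Second, all the weights of one model that are active at a column are multiplied by the same factor. One prefix product and one running sum per model therefore handle all widths together.

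The ingredients have a history. The update within a row is that of SBayes [4], and our predictions agree with those of SBayes on rectangles (see Section 4). Adding fresh weight at each step is the idea of Fixed Share [6] and of later methods for changing environments [5, 9]. Its relation to specialists on time intervals is worked out in [1]. The recursion $w\leftarrow(1+w)\rho$ is that of the Shiryaev–Roberts statistic [11, 10], and a rescaled form of it occurs in [4, 7]. For squared loss, Chatterjee and Goswami [3] obtain near-linear time from specialists on dyadic rectangles, but a general rectangle may need order $\log^2 n$ dyadic pieces. Our near-linear algorithm uses a two-piece decomposition that is classical in the study of range queries [12, 2].

The contribution is the shorter proof, together with the $O(Nn^2\log n)$ algorithm for unrestricted widths, which we have not found elsewhere. No result from the works above is used in the proofs. Section 2 fixes the setting, Section 3 proves the results, and Section 4 discusses the form of the bound.

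## 2 Preliminaries

### 2.1 Models for Images

An image $x$ is an array of symbols $x_{y,z}$ from an alphabet of fixed size $b$, with rows $y$ and columns $z$ numbered from $1$ to $n$. The models $c_1,\dots,c_N$ are probability distributions on the alphabet. A *tile* is a rectangle $[s,t]\times I$ together with a model, where $[s,t]$ is an interval of rows and $I$ is an interval of columns. A *$k$-rectangular tiling* $U$ is a set of $k$ tiles whose rectangles partition the image. Its probability $p(x|U)$ is the product over all positions of $c_j(x_{y,z})$, where $c_j$ is the model of the tile containing $(y,z)$.

### 2.2 Redundancy and Complexity

A sequential probability assignment chooses a distribution for each symbol from the symbols already coded. Let $a(x)$ be the product of the probabilities given to the symbols that occur. The ideal code length is $\log_2 1/a(x)$, and the *redundancy* relative to $U$ is
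$$\log_2\frac{p(x|U)}{a(x)}.$$
Complexity is the number of arithmetic operations on real numbers.

We assume that the models give every symbol positive probability, as the divisions in Lee's recursions also require. If they do not, run the algorithms with $(1-\delta)c_j+\delta/b$ in place of $c_j$. This adds at most $n^2\log_2\frac1{1-\delta}$ to each redundancy bound, and $\delta>0$ may be as small as we please.

### 2.3 Progressive Transmission

In progressive transmission there are $L$ partitions of the alphabet, each refining the previous one, and the last consists of singletons. Pass $i$ transmits, for every position, the cell of the $i$th partition that contains its symbol. In that pass, $c_j$ predicts with its conditional distribution given the cell already transmitted for the position. The $L$ conditional probabilities at $(y,z)$ multiply to $c_j(x_{y,z})$. The probability $a(x)$ is now a product over all positions and passes.

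## 3 Rectangular tiling of an image

Fix a family $\mathcal I$ of column intervals that covers all the columns, and put
$$m=N\,|\mathcal I|\,\frac{n(n+1)}2 .$$
This is the number of tiles whose column interval lies in $\mathcal I$.

### 3.1 Coding a Row

Suppose we are given a positive weight $w(I,j)$ for each $I\in\mathcal I$ and each model $c_j$. The procedure *Row* codes a row $x_1,\dots,x_n$ by doing the following for $z=1,\dots,n$.

1. Put $Q_j=\sum_{I\ni z}w(I,j)$, and code $x_z$ with the distribution
$$a_z=\frac{\sum_j Q_jc_j}{\sum_j Q_j}.$$
2. For every $j$ and every $I\ni z$, multiply $w(I,j)$ by
$$R_j(z)=\frac{c_j(x_z)}{a_z(x_z)}.$$

**Lemma 1** *Row multiplies each $w(I,j)$ by $\prod_{z\in I}R_j(z)$ and preserves the sum of the weights. It can be carried out in $O(N(n+|\mathcal I|))$ operations. This remains true if the distributions $c_j$ vary with the column.*

**Proof.** The first claim restates step 2. The second holds because $\sum_jQ_jR_j(z)=\sum_jQ_j$ by the definition of $a_z$.

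For the third, let $w^0$ denote the initial weights, and let $G_j(z)=R_j(1)\cdots R_j(z-1)$. When column $z$ is reached, an interval $I=[l,r]$ containing $z$ has weight $w^0(I,j)G_j(z)/G_j(l)$. Hence
$$Q_j=G_j(z)\sum_{I=[l,r]\ni z}\frac{w^0(I,j)}{G_j(l)} .$$
Maintain this sum as $z$ advances, adding the term of $[l,r]$ on reaching column $l$ and subtracting it after column $r$. At that point, record the final weight $w^0(I,j)G_j(r+1)/G_j(l)$. With the intervals listed in advance by their endpoints, each model costs $O(1)$ operations per column and $O(1)$ per interval. Nowhere did we use that $c_j$ is the same in every column. $\Box$

### 3.2 Tiling with Rectangles

The algorithm for the whole image starts with all weights equal to zero and repeats two steps for $y=1,\dots,n$.

1. Add $1$ to every weight $w(I,j)$.
2. Code row $y$ with *Row*.

**Theorem 2** *The algorithm uses $O(Nn(n+|\mathcal I|))$ operations. For every image $x$, every $k$, and every $k$-rectangular tiling $U$ with column intervals in $\mathcal I$,*
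$$\log_2\frac{p(x|U)}{a(x)}\le k\log_2\frac mk .$$

**Proof.** The operation count is that of $n$ calls to *Row*.

Let $w_t$ denote the weights after row $t$. Step 1 adds $N|\mathcal I|$ to the total weight and step 2 preserves it. The weights $w_t$ therefore sum to $tN|\mathcal I|$, and
$$\sum_{t=1}^n\sum_{I,j}w_t(I,j)=m. \tag{1}$$

Write $R_j(y,z)$ for the factor $R_j(z)$ in row $y$. For a tile $T=[s,t]\times I$ with model $c_j$, put
$$V(T)=\prod_{(y,z)\in T}R_j(y,z).$$
The weight $w(I,j)$ is at least $1$ when the coding of row $s$ begins. From then to the end of row $t$, it is multiplied by exactly the factors of $V(T)$, and otherwise it only increases. Thus $V(T)\le w_t(I,j)$.

Different tiles of $U$ have different pairs $(t,I)$, since they are disjoint. So (1) gives $\sum_{T\in U}V(T)\le m$. The tiles partition the image, and the inequality of arithmetic and geometric means yields
$$\frac{p(x|U)}{a(x)}=\prod_{T\in U}V(T)\le\Big(\frac mk\Big)^k. \tag{2}$$
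$\Box$

Taking $\mathcal I$ to be all $n(n+1)/2$ intervals gives Lee's theorem, with $m=Nn^2(n+1)^2/4$ and $O(Nn^3)$ operations. Taking the intervals of $D$ prescribed widths gives $|\mathcal I|\le Dn$ and $O(DNn^2)$ operations. In particular, widths at most $W$ cost $O(WNn^2)$, and widths that are powers of two cost $O(Nn^2\log n)$. If rectangles may overhang the boundary, as in [7], we include the clipped intervals, and then $|\mathcal I|\le 2Dn$. In every case $m\le Nn^4$.

### 3.3 All Widths in Near-Linear Time

A suitable choice of $\mathcal I$ attains the last of these running times with no restriction on the widths.

**Corollary 3** *For $n\ge2$, there is a sequential probability assignment that uses $O(Nn^2\log n)$ operations and has redundancy at most*
$$2k\log_2\frac{Nn^2(n+1)^2}{4k}$$
*for every image, every $k$ and every $k$-rectangular tiling.*

**Proof.** For each $h=0,\dots,\lceil\log_2n\rceil$, cut the columns from left to right into blocks of length $2^h$, the last block possibly being shorter. Let $\mathcal I$ consist of the nonempty prefixes and suffixes of all these blocks. Each $h$ contributes at most $2n$ intervals, so $|\mathcal I|=O(n\log n)$.

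Single columns belong to $\mathcal I$. For a longer interval $I$, take the least $h$ for which $I$ lies in one block. Then $I$ meets two adjacent blocks of level $h-1$, and is a suffix of the first followed by a prefix of the second.

We can therefore cut each tile of $U$ into at most two tiles with the same model and with column intervals in $\mathcal I$. This leaves $p(x|U)$ unchanged and gives $k'$ tiles, where $k\le k'\le2k$. Theorem 2 bounds the redundancy by $k'\log_2(m/k')\le2k\log_2(m/k)$. Finally, $m\le Nn^2(n+1)^2/4$. $\Box$

### 3.4 Progressive Transmission

Running the algorithm afresh in each pass would multiply the redundancy bound by $L$. To avoid this, we carry the factors from one pass to the next, as Lee does.

For each $I$, $j$ and $y$, keep a number $\rho_y=\rho_y(I,j)$, initially $1$. Suppressing $(I,j)$, define
$$F_y=\sum_{s=1}^{y}\rho_s\cdots\rho_{y-1},\qquad B_y=\sum_{t=y}^{n}\rho_{y+1}\cdots\rho_t,$$
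where empty products equal $1$. Each pass does the following for $y=1,\dots,n$.

1. Set $w(I,j)=F_y\rho_yB_y$, and code the current layer of row $y$ with *Row*, using the conditional distributions of Section 2.3.
2. Multiply $\rho_y(I,j)$ by the factor by which *Row* multiplied $w(I,j)$.

**Theorem 4** *With $L$ passes, this algorithm uses $O(LNn(n+|\mathcal I|))$ operations and satisfies the redundancy bound of Theorem 2.*

**Proof.** We have $F_1=B_n=1$ and
$$F_{y+1}=1+\rho_yF_y,\qquad B_{y-1}=1+\rho_yB_y .$$
Since $B_y$ involves only later rows, all the $B_y$ can be computed at the start of a pass. The $F_y$ are computed as the pass proceeds. Lemma 1 then gives the operation count.

Consider the sum
$$\Phi=\sum_{I,j}\ \sum_{s\le t}\rho_s(I,j)\cdots\rho_t(I,j),$$
which has one term for each of the $m$ tiles and initially equals $m$. The terms with $s\le y\le t$ add up to $\sum_{I,j}F_y\rho_yB_y$. Coding row $y$ preserves this quantity by Lemma 1, and does not affect the other terms. Hence $\Phi=m$ throughout.

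Let $V(T)$ be the final value of the term of tile $T$. Then $\sum_{T\in U}V(T)\le m$. Also, $V(T)$ is the product of the factors $R_j$ over all positions in $T$ and all passes, where $c_j$ is the model of $T$. The conditional probabilities at each position multiply to $c_j(x_{y,z})$, so $\prod_{T\in U}V(T)=p(x|U)/a(x)$. Inequality (2) follows as before. $\Box$

This gives Lee's complexities $O(LNn^3)$ and $O(LDNn^2)$. With the family of Corollary 3, it gives the bound of that corollary in $O(LNn^2\log n)$ operations.

## 4 Discussion

The terms of $\Phi$ are the weights that SBayes gives to the $m$ tiles, starting from equal weights. In the first pass, $B_y=n-y+1$ for every $(I,j)$ when row $y$ is reached, and this common factor cancels from the predictions. What remains is $F_y$, which is the weight used in Section 3.2. Theorem 2 thus concerns the same probability assignment as SBayes on rectangles.

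We now relate the explicit bound to the form $O(k\log\frac{Nn}k)$. Fix $\epsilon>0$ and suppose that $k\le Nn^{1-\epsilon}$. Then $\epsilon\log_2n\le\log_2\frac{Nn}k$, and $m\le Nn^4$ gives
$$k\log_2\frac mk\le k\Big(\log_2\frac{Nn}k+3\log_2n\Big)\le\Big(1+\frac3\epsilon\Big)k\log_2\frac{Nn}k .$$
The next example shows that a restriction of this kind cannot be avoided.

**Example 5** *Let $b=N\ge2$, and let each model be concentrated on a different symbol. For $5\le k\le n^2$, every probability assignment has redundancy at least $\frac k8\log_2\frac{Nn^2}k$ for some image and some $k$-rectangular tiling.*

To see this, put $s=\lfloor(k-1)/4\rfloor$, so that $k/8\le s\le k/4$. Consider the images in which exactly $s$ positions differ from a fixed background symbol. Cutting one position out of a rectangle replaces it by at most five rectangles. Each of these images therefore has probability one under a tiling with at most $4s+1\le k$ tiles, which can be subdivided to have exactly $k$. The number of these images is
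$$\binom{n^2}s(N-1)^s\ge\Big(\frac{(N-1)n^2}{s}\Big)^s\ge\Big(\frac{Nn^2}k\Big)^{k/8},$$
and one of them receives probability at most the reciprocal of this number.

In this example, a bound $Ck\log_2\frac{Nn}k$ with $C\ge1$ forces $\log_2n\le(8C-1)\log_2\frac{Nn}k$. Equivalently, $k\le Nn^{1-\epsilon}$ with $\epsilon=1/(8C-1)$. The explicit bound $k\log_2(m/k)$, which is what [7] proves, holds for every $k$.

## 5 Conclusions

Lee's theorem follows from one conservation identity, a prefix product, and the inequality of arithmetic and geometric means. A single family of column intervals covers both unrestricted and restricted widths, and the same row procedure serves for progressive transmission. Cutting each tile in two lowers the cost for unrestricted widths from $O(Nn^3)$ to $O(Nn^2\log n)$, at the price of a factor of two in the redundancy bound. The operation counts assume exact arithmetic, and we have not analysed finite-precision implementations.
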